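# A Shrinking Extragradient Method Is Nearly Optimal for Families of Pseudomonotone Equilibrium Problems and Quasi-Nonexpansive Mappings in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the number of evaluations needed to solve $N$ pseudomonotone Lipschitz-type equilibrium problems together with $M$ fixed point problems for quasi-nonexpansive mappings. Suppose that a common solution lies within distance $R$ of the starting point and that all $m=N+M$ residuals must be reduced to $\varepsilon\le R$. A parallel shrinking extragradient method with uncoupled steps uses $O(mR^2/\varepsilon^2)$ evaluations. We prove that, for every $m\ge2$ and all sufficiently large $R/\varepsilon$, every randomized algorithm needs $\Omega(mR^2/(\varepsilon^2\Lambda^2))$ evaluations in the worst case, where $\Lambda=\ln\ln(R/\varepsilon)+\ln(R/\varepsilon)/\ln m$. The hard instances are unconstrained and Lipschitz continuous, and their dimension is polynomial in $m$ and $R/\varepsilon$. Thus the polynomial savings that sampling provides for convex feasibility do not extend to pseudomonotone families.

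**Keywords:** equilibrium problem; pseudomonotone bifunction; quasi-nonexpansive mapping; shrinking method; oracle complexity

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] asks for $x^*\in C$ with

$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1}$$

Its solution set is denoted by $EP(f,C)$. For pseudomonotone bifunctions of Lipschitz type, Tran et al. [2] solved (1) by repeating the extragradient step

$$\begin{cases}y=\arg\min\{\rho f(x,v)+\frac12\|v-x\|^2:v\in C\},\\ z=\arg\min\{\rho f(y,v)+\frac12\|v-x\|^2:v\in C\}.\end{cases}\tag{2}$$

For fixed point problems, Takahashi et al. [3] obtained strong convergence by projecting the starting point onto a decreasing sequence of convex sets. This is the shrinking projection method.

In 2016, Hieu et al. [4] treated finitely many problems of both kinds at once:

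$$\text{find }x^*\in S:=\Big(\bigcap_{i=1}^NEP(f_i,C)\Big)\cap\Big(\bigcap_{j=1}^MFix(T_j)\Big).\tag{3}$$

In 2019, Khonchaliew et al. [5] gave two shrinking extragradient algorithms for (3) with quasi-nonexpansive mappings. The parallel algorithm PSEM evaluates the whole family at each iteration, whereas the cyclic algorithm CSEM uses one bifunction and one mapping. They proved strong convergence of both, and predicted that the cyclic algorithm takes less time for large $N$ and $M$ [5, Remark 2]. This raises a general question: how much work can be saved by *any* rule for choosing which member of the family to evaluate, and where?

For convex problems the savings are large. Carmon et al. [6] showed that the maximum of $m$ convex $1$-Lipschitz functions can, for large $m$, be minimized with far fewer than $m(R/\varepsilon)^2$ evaluations. Asi et al. [7] improved their bound to

$$\widetilde O\big(m(R/\varepsilon)^{2/3}+(R/\varepsilon)^2\big),\tag{4}$$

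where $\widetilde O$ hides logarithmic factors. Applied to distance functions, (4) covers common fixed points of $m$ metric projections. The matching lower bound in [6] is the closest earlier result known to us. It forces about $(R/\varepsilon)^{2/3}$ passes through a large family.

We show that problem (3) behaves differently. Put $m=N+M$ and

$$\Lambda=\ln\ln(R/\varepsilon)+\frac{\ln(R/\varepsilon)}{\ln m}.\tag{5}$$

For $m\ge2$, large $R/\varepsilon$ and high dimension, every randomized algorithm needs $\Omega(m(R/\varepsilon)^2/\Lambda^2)$ evaluations in the worst case to make all residuals at most $\varepsilon$ (Theorem 2). This holds for every split of $m$, including $M=0$. A version of PSEM with uncoupled steps attains the bound up to the factor $O(\Lambda^2)$ (Theorem 1). Here $\Lambda$ is always $O(\ln(R/\varepsilon))$, and it is $O(\ln\ln(R/\varepsilon))$ when $m$ is at least a fixed positive power of $R/\varepsilon$.

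The upper bound is a standard telescoping argument; compare [8,9]. The lower bound is the contribution of this paper, and it uses several known tools:

- maxima of shifted coordinates, due to Nemirovski and Yudin [10];
- the hiding of the links of a chain among many components [6,11];
- random embeddings, in the coordinate form used, for example, in [12];
- Nesterov's smoothing of a maximum [13].

We add to the chain a system of shortcuts of small total length, similar to the low-light trees of [14]. The new step is to hide these shortcuts from an exact oracle while keeping every operator pseudomonotone and Lipschitz continuous.

Section 2 fixes the model and collects the tools. Section 3 proves both bounds, and Section 4 compares them with the convex case.

## 2. Preliminaries

We write $P_D$ for the metric projection onto a closed convex set $D$, and $[a]_+=\max\{a,0\}$. A mapping $T:C\to C$ is *quasi-nonexpansive* if $Fix(T)\ne\emptyset$ and $\|Tx-\bar x\|\le\|x-\bar x\|$ for $x\in C$ and $\bar x\in Fix(T)$. As in [5], each bifunction satisfies $f(x,x)=0$ and the following assumptions:

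- (A1) $f$ is jointly weakly sequentially continuous;
- (A2) $f(x,\cdot)$ is convex and subdifferentiable on $C$;
- (A3) $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (A4) $f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2$.

After multiplying $f$ by a positive constant, we may take $L_1=L_2=\frac12$. We fix $\rho=\frac12$.

**Definition 1.** *For $i\le N$, let $y,z$ be given by (2) with $f=f_i$, and put $r_i(x)=\|x-y\|$ and $U_ix=z$. For $j\le M$, put $r_{N+j}(x)=\|x-T_jx\|$ and $U_{N+j}=T_j$. A point $x\in C$ is an $\varepsilon$-solution if $r_i(x)\le\varepsilon$ for all $i\le m$.*

An *evaluation* is the solution of one program of the type in (2), or the computation of one value $T_jx$. An algorithm may choose its evaluations and its output as arbitrary measurable functions of the earlier answers and a random seed. Answers are exact, and all other computation is free.

**Lemma 1.** *For $x\in C$, $\bar x\in S$ and $i\le m$, we have $\|U_ix-\bar x\|\le\|x-\bar x\|$ and $r_i(x)\le\frac52\|x-U_ix\|$.*

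**Proof.** Only $i\le N$ needs an argument. The first inequality is due to Anh [15]; see [5, Lemma 1]. The optimality conditions in (2) give

$$\rho[f(x,z)-f(x,y)]\ge\langle x-y,z-y\rangle,\qquad-\rho f(y,z)\ge\langle x-z,y-z\rangle.$$

Adding them and using (A4), we get $\|y-z\|^2\le\frac14\|x-y\|^2+\frac14\|y-z\|^2$. Hence $\|x-z\|\ge(1-3^{-1/2})\|x-y\|\ge\frac25\|x-y\|$. □

**Definition 2.** *Operators $F_1,\dots,F_m:\mathbb R^d\to\mathbb R^d$ with a common zero form an admissible family if each $F=F_i$ is $1$-Lipschitz and satisfies:*

*(i) $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;*

*(ii) $\langle Fx,x-\bar x\rangle\ge\|Fx\|^2$ whenever $F\bar x=0$.*

For any split $m=N+M$, an admissible family generates an instance of (3):

$$C=\mathbb R^d,\qquad f_i(x,y)=\langle F_ix,y-x\rangle,\qquad T_j=I-F_{N+j}.\tag{6}$$

The bifunctions satisfy (A1)–(A4) with $L_1=L_2=\frac12$. The mappings are continuous and quasi-nonexpansive, and $S$ is the set of common zeros. Every $\varepsilon$-solution satisfies $\max_i\|F_ix\|\le2\varepsilon$. Each evaluation can be computed from one vector $F_ix$, so for the lower bound it suffices to count *queries* $(i,x)\mapsto F_ix$.

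**Lemma 2.** *Let $\psi_1,\dots,\psi_k$ be smooth convex functions on $\mathbb R^d$, called pieces. Let $\Delta$ be the unit simplex of $\mathbb R^k$, and define the envelope*

$$G(x)=\max_{\mu\in\Delta}\Big\{\sum_a\mu_a\psi_a(x)-\tfrac12\|\mu\|^2\Big\}.$$

*Call $\psi_a$ dominated at $x$ if $\psi_a(x)\le\max_b\psi_b(x)-1$. Then:*

*(i) $G$ is convex, $\nabla G$ is locally Lipschitz, and $G\ge\psi_a-\frac12$ for all $a$;*

*(ii) deleting pieces that are dominated at $x$ changes neither $G(x)$ nor $\nabla G(x)$.*

**Proof.** The function $G$ is a maximum of convex functions, and the vertices of $\Delta$ give the inequality in (i). The maximizer is $\mu(x)=P_\Delta(\psi_1(x),\dots,\psi_k(x))$, and $\nabla G=\sum_a\mu_a\nabla\psi_a$. This proves (i).

Moreover, $\mu_a(x)=[\psi_a(x)-\vartheta]_+$, where $\vartheta$ is determined by $\sum_a\mu_a(x)=1$. Since $\vartheta\ge\max_b\psi_b(x)-1$, dominated pieces have weight zero. Deleting them leaves $\vartheta$ unchanged. □

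**Lemma 3.** *Let $0<\theta\le1$ and $d\ge129B^2/\theta^2$. Assign distinct standard basis vectors of $\mathbb R^d$ to at most $B$ labels, uniformly at random. Suppose that a procedure reveals some of these vectors and forms at most $B$ probes $v$ with $\|v\|\le4$. Each of its choices may depend only on the vectors already revealed and on independent random data.*

*Call $v$ lucky if $|\langle v,e\rangle|\ge\theta$ for an assigned vector $e$ that is unrevealed when $v$ is formed. Then some probe is lucky with probability at most $1/8$.*

**Proof.** A probe has at most $16/\theta^2$ coordinates of modulus at least $\theta$. Given the past, each unrevealed vector is uniform on at least $d-B$ basis vectors. The union bound gives $16B^2/(\theta^2(d-B))\le1/8$. □

## 3. Main Result

We begin with the algorithm against which the lower bound is measured.

**Algorithm 1** (Uncoupled Shrinking Extragradient Method)

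**Initialization.** Take $x_0\in C$ and $C_0=C$.

**Step 1.** In the *parallel* version, choose an index $i_k$ maximizing $\|x_k-U_ix_k\|$. In the *cyclic* version, take $i_k=(k\bmod m)+1$. Put $u_k=U_{i_k}x_k$.

**Step 2.** Put $C_{k+1}=\{x\in C_k:\|x-u_k\|\le\|x-x_k\|\}$ and $x_{k+1}=P_{C_{k+1}}(x_0)$. Increase $k$ and return to Step 1.

When only bifunctions or only mappings are present, these versions are PSEM and CSEM of [5] with $\alpha_k=1$ and $\beta_k=0$. When both are present, the algorithms of [5] compose the two kinds of step, while Algorithm 1 keeps them separate.

**Theorem 1.** *Let the $f_i$ satisfy (A1)–(A4), let the $T_j$ be quasi-nonexpansive, and let $S$ contain a point within distance $R$ of $x_0$. The parallel version finds an $\varepsilon$-solution with at most $2m(25R^2/\varepsilon^2+1)$ evaluations. If every $r_i$ is Lipschitz with a known constant $L$, the cyclic version finds one with at most $2m((5+L)^2R^2/\varepsilon^2+1)$ evaluations.*

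**Proof.** By Lemma 1, the nested closed convex sets $C_k$ contain $S$. Thus $E_k:=\|x_k-x_0\|^2\le R^2$, and the projection inequality gives

$$\|x_l-x_k\|^2\le E_l-E_k\qquad(l\ge k).\tag{7}$$

Since $x_{k+1}\in C_{k+1}$, we also have $\|x_k-u_k\|\le2\|x_{k+1}-x_k\|$.

In the parallel version, Lemma 1 gives $\max_ir_i(x_k)\le5\|x_{k+1}-x_k\|$. By (7), at most $25R^2/\varepsilon^2$ iterates fail to be $\varepsilon$-solutions.

In the cyclic version, $r_{i_l}(x_l)\le5\|x_{l+1}-x_l\|$, so (7) gives $\max_ir_i(x_k)\le(5+L)(E_{k+m}-E_k)^{1/2}$. The right side exceeds $\varepsilon$ for at most $(5+L)^2R^2/\varepsilon^2$ cycles. A parallel iteration and a cycle each cost at most $2m$ evaluations. □

The lower bound rests on the following idea. A chain of constraints $\xi_t\ge\xi_{t-1}$, each hidden among many operators, costs about one pass per link. However, an approximate solution may lose $\varepsilon$ at each link, which limits the useful length of the chain to order $\varepsilon^{-2/3}$. Shortcuts $\xi_t\ge\xi_{t-w}$ stop these losses from accumulating, but a visible shortcut lets the algorithm skip $w$ links. Multiplying the operator by a small factor does not help, because an exact answer still shows its direction.

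We therefore cover a shortcut of length $w$ by $w-1$ masks, and give similar masks to all operators that might carry it. Finding the shortcut then takes about $w$ queries to each candidate.

Fix integers $q,K\ge2$, and put

$$W_0=1,\qquad W_{\ell+1}=W_\ell\min\{q,\,2\lceil W_\ell^{1/4}\rceil\}.$$

Let $\lambda$ be the number of indices $\ell$ with $W_\ell\le K$. The integers $1,\dots,K$ are called *nodes*. The *level* of a node $t$ is the largest $\ell$ such that $W_\ell$ divides $t$. For this $\ell$, put

$$w(t)=W_\ell,\qquad\pi(t)=t-w(t),\qquad A(t)=A(\pi(t))+w(t)^{-1/2},$$

with $A(0)=0$. Since $W_1=2$, we have $w(t)=1$ exactly when $t$ is odd. If $\pi(t)>0$, then $w(\pi(t))\ge w(t)$. Every node $u<t$ of the same level as $t$ satisfies $u\le\pi(t)$.

**Lemma 4.** *The following statements hold.*

*(i) $\lambda\le2+\log_{5/4}\log_2K+\log_qK$ and $\sum_tw(t)\le\lambda K$.*

*(ii) $A(t)\le19$ for every node $t$.*

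*(iii) If $u<t$ have the same level and $t-u>64q^3w(t)$, then some node $v\in(u,t)$ satisfies $w(v)\ge w(t)$ and $A(v)\le\frac12w(t)^{-1/2}$.*

**Proof.** (i) Starting from $W_1=2$, each step either multiplies $W_\ell$ by $q$ or multiplies $\log_2W_\ell$ by at least $5/4$. Also, level $\ell$ has at most $K/W_\ell$ nodes.

(ii) Levels do not decrease along the positive terms of $t,\pi(t),\pi^2(t),\dots$. The terms of level $\ell$ are consecutive multiples of $W_\ell$, none divisible by $W_{\ell+1}$. Their number is at most $W_{\ell+1}/W_\ell-1\le\min\{q,3W_\ell^{1/4}\}$. Hence $A(t)\le3\sum_{\ell\ge0}2^{-\ell/4}<19$.

(iii) Let $h$ be the first index with $W_h\ge64q^2w(t)$. Then $W_h<64q^3w(t)$, so $(u,t)$ contains a multiple $v$ of $W_h$. The count in (ii) gives

$$A(v)\le q\sum_{\ell\ge h}W_\ell^{-1/2}\le4qW_h^{-1/2}\le\tfrac12w(t)^{-1/2}.\qquad□$$

**Construction** (A Random Admissible Family)

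**Initialization.** Assume that

$$n:=\lfloor(m-1)/\lambda\rfloor\ge256q^3.\tag{8}$$

Put

$$\alpha=\frac1{2\sqrt{\lambda K}},\quad\beta=\frac\alpha{200},\quad\delta=\frac\beta m,\quad\theta=\frac{\delta\beta}{10K^2},\quad\Gamma=\frac{20}\theta,\quad d=\Big\lceil\frac{129m^2K^2}{\theta^2}\Big\rceil.$$

Fix disjoint sets $I_0,\dots,I_{\lambda-1}\subset\{2,\dots,m\}$ of size $n$. For indices $i\ge2$ outside these sets, put $F_i=0$.

**Step 1.** Treat the levels independently. For the nodes $t$ of level $\ell$, in increasing order, choose a *carrier* $c(t)$ uniformly from $I_\ell$, excluding the carriers of earlier nodes $u$ of that level with $t-u\le64q^3w(t)$. At most $64q^3\le n/4$ indices are excluded.

**Step 2.** Independently of the carriers, choose distinct standard basis vectors

$$e_t,\quad e_{t,i,j}\qquad(t\text{ a node of level }\ell,\ i\in I_\ell,\ 1\le j<w(t))$$

uniformly at random in $\mathbb R^d$. Their number is at most $K+n\lambda K\le mK$. Put $\xi_0\equiv\alpha$ and

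$$\xi_t(x)=\frac{\langle x,e_t\rangle}{\sqrt{w(t)}},\qquad\zeta_{t,i,j}(x)=\langle x,e_{t,i,j}\rangle,\qquad s_t=\sqrt{w(t)}\,(\xi_{\pi(t)}-\xi_t).$$

Each $s_t$ is affine, with $1\le\|\nabla s_t\|^2\le2$.

**Step 3.** Let $D_\tau$ be the set of points of the closed unit ball that have nonnegative coordinates and satisfy, for every node $t\le\tau$,

$$\xi_t\le\alpha,\qquad\xi_t\le\xi_u+\theta\ \ (1\le u<t),\qquad\zeta_{t,c(t),j}\ge\xi_{t-1}-\theta\ \ (1\le j<w(t)).\tag{9}$$

The last group of constraints is empty for odd $t$. Put $D=D_K$ and $F_1=I-P_D$.

**Step 4.** Let $i\in I_\ell$. In this step and the next, all nodes have level $\ell$. Put $\sigma_i(u)=-1$ if $c(u)=i$, and $\sigma_i(u)=1$ otherwise. Define the *priority*

$$p_i(t)=2^K+\sum_{u<t}\sigma_i(u)2^{K-u}\in[2,\,2^{K+1}-2].$$

Summing a geometric series shows that

$$\sigma_i(u)\,\big(p_i(t)-p_i(u)\big)\ge2\qquad(u<t).\tag{10}$$

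Let $G_i$ be the envelope of the following pieces:

- the zero function;
- the *wall* $\Gamma^{2^{K+1}}(\|x\|^2-9)$;
- the *masks* $b_{t,i,j}=\Gamma^{p_i(t)}(\delta\xi_{\pi(t)}-\zeta_{t,i,j}-3j\theta)$, for all $t$ and $1\le j<w(t)$;
- the *links* $g_t=\Gamma^{p_i(t)-1}(s_t-8\beta)$, for all $t$ with $c(t)=i$.

We call the expression in parentheses in a mask or link its *bracket*. Every bracket is at most $2\|x\|+1$. Hence the wall dominates all other pieces when $\|x\|\ge4$, and $\nabla G_i$ is globally Lipschitz. Since $\Gamma\theta=20$, a piece whose bracket is at most $-\theta$ is dominated by the zero function.

**Step 5.** For $t$ with $c(t)=i$, let $\chi_t(x)$ be $\frac18$ times the positive part of the minimum of the numbers

$$\begin{gathered}s_t(x)-9\beta,\qquad2-\|x\|,\qquad8\beta-s_u(x)\quad(u<t,\ c(u)=i),\\ \zeta_{u,i,j}(x)-\beta\quad(u\le t,\ c(u)=i,\ 1\le j<w(u)).\end{gathered}\tag{11}$$

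Define

$$F_i=\eta\nabla G_i+\sum_{t:\,c(t)=i}\chi_t\nabla s_t.\tag{12}$$

Here $\eta>0$ is so small that every $\eta\nabla G_i$ is $\frac12$-Lipschitz and $\eta\Gamma^{2^{K+1}}\le\beta/2$. Steps 1 and 2 have finitely many outcomes, so we can and do use the same $\eta$ for all of them.

Three lemmas about this family precede the main theorem.

**Lemma 5.** *Every outcome of the construction is an admissible family with a common zero in the unit ball. Each $F_i$ is a positive continuous function times the gradient of a convex function.*

**Proof.** Define $x^*$ by $\xi_t(x^*)=\alpha$, $\zeta_{t,c(t),j}(x^*)=\alpha$ and $\zeta_{t,i,j}(x^*)=\delta$ for $i\ne c(t)$, with all other coordinates zero. By Lemma 4(i),

$$\|x^*\|^2\le(2\alpha^2+n\delta^2)\lambda K\le\tfrac34.$$

Thus $x^*\in D$. The operator $F_1$ is the firmly nonexpansive gradient of $\frac12\operatorname{dist}(\cdot,D)^2$, so it has all the stated properties. So do the zero operators.

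Let $i\in I_\ell$. At $x^*$, all brackets are at most $-\theta$, the wall is dominated, and all $\chi_t$ vanish. Hence $F_ix^*=0$ and $\min G_i=G_i(x^*)=-\frac12$.

Suppose that $c(t)=i$ and $\chi_t(x)>0$, and write $p=p_i(t)$. Then $g_t(x)>\Gamma^{p-1}\beta\ge20\Gamma^{p-2}$. By (11), the wall and the earlier links are negative at $x$. The masks of the nodes $u\le t$ carried by $i$ are negative as well, because $\delta\xi_{\pi(u)}(x)\le2\delta\le\beta$. By (10), every other node of level $\ell$ has priority at most $p-2$, so its pieces are at most $5\Gamma^{p-2}$. Thus $g_t$ dominates all other pieces, and

$$\nabla G_i(x)=\Gamma^{p-1}\nabla s_t\qquad\text{whenever }\chi_t(x)>0.\tag{13}$$

It follows that $F_i=\big(\eta+\sum_{t:\,c(t)=i}\Gamma^{1-p_i(t)}\chi_t\big)\nabla G_i$. Since $\nabla G_i$ is monotone, Definition 2(i) holds.

Each term $\chi_t\nabla s_t$ is $\frac14$-Lipschitz. By (11), at most one term of the sum in (12) is nonzero at any point. The sum is therefore $\frac12$-Lipschitz, and $F_i$ is $1$-Lipschitz.

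Finally, let $F_i\bar x=0$, so that $\bar x$ minimizes $G_i$. If the sum in (12) vanishes at $x$, then Definition 2(ii) follows from the Baillon–Haddad theorem: a $1$-Lipschitz gradient of a convex function is firmly nonexpansive [16]. If $\chi_t(x)>0$, then (13) gives $F_ix=\varphi\nabla s_t$, where

$$\chi_t(x)\le\varphi\le\frac\beta2+\frac{s_t(x)-9\beta}8.\tag{14}$$

By Lemma 2(i), $g_t(\bar x)\le G_i(\bar x)+\frac12=0$. Therefore

$$\langle\nabla s_t,x-\bar x\rangle\ge s_t(x)-8\beta\ge2\varphi\ge\varphi\|\nabla s_t\|^2.$$

Multiplying by $\varphi$ completes the proof. □

**Lemma 6.** *If $\|F_ix\|\le\beta/10$ for all $i$, then $\|x\|\le2$ and $\langle x,e_K\rangle\ge10\beta$.*

**Proof.** Put $y=P_Dx$. Then $\|x-y\|\le\beta/10$, so $2-\|x\|\ge\beta$. We show by induction that $s_t(x)<10\beta$ for every node $t$.

Assume this for all nodes below $t$. Summing along $u,\pi(u),\dots$ and using Lemma 4(ii), we obtain

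$$\xi_u(x)\ge\alpha-10\beta A(u)\ge10\beta\qquad(0\le u<t).\tag{15}$$

Let $i=c(t)$. If $u\le t$, $c(u)=i$ and $1\le j<w(u)$, then (9), applied to $y$, and (15) give

$$\zeta_{u,i,j}(x)\ge\xi_{u-1}(x)-\theta-\beta/5\ge2\beta.$$

Next, let $u<t$ and $c(u)=i$, and write $w=w(u)=w(t)$. Step 1 ensures that $t-u>64q^3w$, so Lemma 4(iii) supplies a node $v\in(u,t)$. By (9) and (15),

$$s_u(y)\le\sqrt w\,(\alpha-\xi_v(y)+\theta)\le10\beta\sqrt w\,A(v)+\frac\beta{10}+\sqrt K\,\theta\le5\beta+\frac\beta5.$$

Hence $s_u(x)\le6\beta$.

Every number in (11) except possibly the first is now at least $\beta$. If $s_t(x)\ge10\beta$, then $\chi_t(x)\ge\beta/8$, and (14) gives $\|F_ix\|\ge\beta/8$, a contradiction. This completes the induction. The estimate (15) now also holds for $u=K$, which proves the lemma. □

**Lemma 7.** *Suppose that an algorithm makes at most $Q\le nK/48$ queries to the random family and returns $\hat x$. Then $\max_i\|F_i\hat x\|\le\beta/10$ with probability at most $3/8$.*

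**Proof.** We may fix the seed of the algorithm. We first run it against a simulated oracle.

*The simulation.* The oracle keeps an even integer $\tau$ and counters $\gamma_{t,i}$, all initially zero. For nodes $t\le\tau$, the carrier $c(t)$ and all vectors $e_t,e_{t,i,j}$ are revealed. For $t>\tau$, only the vectors $e_{t,i,j}$ with $j\le\gamma_{t,i}$ are revealed. Call $t$ *current* if $\pi(t)\le\tau<t$. Each level has at most one current node, which stays current until $\tau\ge t$.

On a query $(1,x)$, the oracle returns $x-P_{D_\tau}x$. On a query to a zero operator, it returns zero. On a query $(i,x)$ with $i\in I_\ell$, it proceeds as follows.

1. If level $\ell$ has a current node $t$ and $\gamma_{t,i}<w(t)$, it increases $\gamma_{t,i}$ by one.
2. If this counter has just reached $w(t)$, it *tests* whether $c(t)=i$. If so, it sets $\tau=2\lceil t/2\rceil$.
3. It evaluates (12) after deleting the masks whose vectors $e_{t,i,j}$ are still unrevealed, and deleting the links $g_t$ and terms $\chi_t\nabla s_t$ with $t>\tau$.

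These answers depend only on revealed data. Indeed, a retained mask has $\pi(t)\le\tau$, so both $\xi_{\pi(t)}$ and $p_i(t)$ are known. Retained links and functions $\chi_t$ involve only nodes up to $\tau$.

*The growth of $\tau$.* Condition on the vectors of Step 2. The history then depends on the carriers only through the values $c(u)$ with $u\le\tau$ and the outcomes of the tests. Given the history, the carrier of a current node is uniform among the indices that Step 1 allows and that have not failed a test for this node. Each of its first $\lfloor n/2\rfloor$ tests therefore succeeds with conditional probability at most $4/n$.

Let $Y_t$ be the number of tests made at $t$. Then

$$\Pr(\text{some test at }t\text{ succeeds})\le\frac4n\,\mathbb EY_t+\Pr(Y_t>n/2)\le\frac6n\,\mathbb EY_t.$$

A success increases $\tau$ by at most $w(t)+1\le2w(t)$. A query increases at most one counter, so $\sum_tw(t)Y_t\le Q$. At the end of the run, $\mathbb E\tau\le12Q/n$, and hence

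$$\Pr(\tau\ge K)\le\tfrac14.\tag{16}$$

*Correctness of the answers.* Before answering a query, form a probe. For $(1,x)$, the probe is $P_{D_\tau}x$. For any other query, and for the output, it is the point itself if its norm is at most $4$, and zero otherwise. By Lemma 3 with $B=mK$, some probe is lucky with probability at most $1/8$. We claim that a query whose probe is not lucky receives the true answer.

For $i=1$, put $y=P_{D_\tau}x$. Then $\xi_t(y)<\theta$ for $t>\tau$. If such a node $t$ is even, then also $t-1>\tau$, because $\tau$ is even. Since $y$ has nonnegative coordinates, it satisfies (9) for every $t>\tau$. Thus $y\in D\subset D_\tau$, and so $y=P_Dx$.

Now let $i\in I_\ell$. If $\|x\|>4$, only the wall contributes to either answer. Otherwise, by Lemma 2(ii), it suffices to show that the deleted pieces are dominated at $x$ and that the deleted functions $\chi_t$ vanish there. Let $\tau_0$ be the value of $\tau$ before the query. Let $t$ be a node of level $\ell$ that exceeds the updated value of $\tau$, and let $\gamma$ be its counter $\gamma_{t,i}$ before the query.

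**Case 1:** $\pi(t)>\tau_0$. The vectors $e_{\pi(t)}$, $e_t$ and $e_{t,i,j}$ were all unrevealed. Each mask bracket is at most $\delta\theta+\theta-3\theta\le-\theta$, and $s_t(x)\le2\theta$. Hence all pieces of $t$ are dominated, and $\chi_t(x)=0$.

**Case 2:** $t$ was current and $\gamma\ge w(t)-1$. All masks $b_{t,i,j}$ are retained. The test of $i$ at $t$ has failed, now or earlier, so $c(t)\ne i$. Nothing belonging to $t$ is deleted.

**Case 3:** $t$ was current and $\gamma\le w(t)-2$. The mask $b:=b_{t,i,\gamma+1}$ is retained, and $|\zeta_{t,i,j}(x)|<\theta$ for $j\ge\gamma+1$. Each later mask of $t$ has a bracket smaller than that of $b$ by at least $\theta$, so it is dominated.

It remains to consider $c(t)=i$ in this case. Then $\chi_t(x)=0$, because $\zeta_{t,i,\gamma+1}(x)<\beta$. If $s_t(x)-8\beta\le-\theta$, the link is dominated by zero. Otherwise, $|\langle x,e_t\rangle|<\theta$ gives

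$$\sqrt{w(t)}\,\xi_{\pi(t)}(x)>8\beta-2\theta\ge\beta.$$

Hence $\delta\xi_{\pi(t)}(x)\ge\delta\beta/K=10K\theta$, and the bracket of $b$ is at least $10K\theta-\theta-3K\theta\ge\theta$. With $p=p_i(t)$, we get $b(x)\ge20\Gamma^{p-1}$, while $g_t(x)\le9\Gamma^{p-1}$. The link is again dominated, and the claim follows.

*Conclusion.* If no probe is lucky, the real and simulated runs coincide. If in addition $\tau<K$ at the end, then $e_K$ is unrevealed, so $\|\hat x\|>4$ or $|\langle\hat x,e_K\rangle|<\theta$. By Lemma 6, the algorithm then fails. Together with (16), this bounds its success probability by $\frac18+\frac14$. □

**Theorem 2.** *There are absolute constants $a_0,a_1,a_2>0$ with the following property. Let $N,M\ge0$, $m=N+M\ge2$ and $R/\varepsilon\ge a_0$, and let $\Lambda$ be given by (5). There is a dimension $d$, bounded by a polynomial in $m$ and $R/\varepsilon$, such that every randomized algorithm making at most*

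$$a_1\,\frac{mR^2}{\varepsilon^2\Lambda^2}\tag{17}$$

*evaluations fails, with probability at least $5/8$, to return an $\varepsilon$-solution of some instance (6). This instance is generated by an admissible family on $\mathbb R^d$ with a common zero within distance $R$ of $x_0=0$.*

*If $m\ge a_2\Lambda^2$, each operator of the family can be taken to be a positive continuous function times the gradient of a convex function.*

**Proof.** The substitution $x\mapsto RF_i(x/R)$ reduces the statement to $R=1$. By averaging, it suffices to give a random family on which the success probability is at most $3/8$. Take $a_0$ large enough that $\Lambda\ge1$.

If $m\ge64$, then $q:=\lfloor m^{1/6}\rfloor\ge2$ and $\ln q\ge\frac1{12}\ln m$. By Lemma 4(i), there is an absolute constant $a\ge1$ such that $\lambda\le a\Lambda$ for this $q$ and all $2\le K\le\varepsilon^{-2}$. Put $a_2=(512a)^2$.

**Case 1:** $m\ge a_2\Lambda^2$. Use the construction with this $q$ and

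$$K=\Big\lfloor\frac1{8000^2a\Lambda\varepsilon^2}\Big\rfloor.$$

Since $\Lambda\le3\ln(1/\varepsilon)$, we have $K\ge2$ when $a_0$ is large. Moreover,

$$n\ge\frac m{2a\Lambda}\ge256\sqrt m\ge256q^3,\qquad\beta=\frac1{400\sqrt{\lambda K}}\ge20\varepsilon.$$

Thus (8) holds, and every $\varepsilon$-solution satisfies $\max_i\|F_ix\|\le\beta/10$. For small $a_1$, the number (17) is at most $nK/48$. Lemmas 5 and 7 give the result.

**Case 2:** $2\le m<a_2\Lambda^2$. Here two operators suffice. Redefine

$$K=\lfloor1/(100\varepsilon^2)\rfloor,\qquad\alpha=K^{-1/2},\qquad\theta=\alpha/(2K).$$

Choose random distinct basis vectors $e_0,\dots,e_K$ in dimension $d=\lceil129(K+1)^2/\theta^2\rceil$. Let $\tilde x$ be the projection of $x$ onto the unit ball, and put

$$V_\pm x=\alpha e_1+\sum_{t=1}^{K-1}[\langle\tilde x,e_t\rangle-\theta]_+\,e_{t+1}\pm\Big([\langle\tilde x,e_K\rangle-\theta]_+-\frac\alpha2\Big)e_0.$$

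Both mappings are nonexpansive and fix the point $\sum_{t=1}^K(\alpha-(t-1)\theta)e_t$ of the unit ball. The firmly nonexpansive operators $F_1=\frac12(I-V_+)$ and $F_2=\frac12(I-V_-)$, together with $m-2$ zero operators, form an admissible family.

If $\langle\tilde x,e_K\rangle\le\theta$, then $\|F_1x-F_2x\|=\alpha/2\ge5\varepsilon$, so $x$ is not an $\varepsilon$-solution.

Simulate the oracle by revealing $e_0$ initially and $e_k$ at the $k$th query, and by replacing all positive parts with index at least $k$ by zero. Use $\tilde x$ as the probe of a query or output $x$. Unless a probe is lucky, all answers are correct. After at most $K-1$ queries, $e_K$ is still unrevealed. By Lemma 3, the success probability is at most $1/8$. Finally, (17) is at most $a_1a_2/\varepsilon^2\le K-1$ when $a_1$ is small and $a_0$ is large.

In both cases, $d$ is bounded by a polynomial in $m$ and $1/\varepsilon$. □

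**Remark 1.** Theorem 2 also holds in every Hilbert space of dimension at least $d$. It suffices to compose the operators with the orthogonal projection onto a $d$-dimensional subspace.

## 4. A Comparison

Table 1 compares the bounds, with $\kappa=R/\varepsilon$ sufficiently large.

**Table 1.** Worst-case numbers of evaluations when the dimension is unrestricted.

| Family | Method | Evaluations |
|---|---|---|
| $m$ metric projections | randomized method of [7] | $\widetilde O(m\kappa^{2/3}+\kappa^2)$ |
| Problem (3) | parallel Algorithm 1 | $O(m\kappa^2)$ |
| Problem (3) with $O(1)$-Lipschitz residuals | cyclic Algorithm 1 | $O(m\kappa^2)$ |
| Problem (3) with $1$-Lipschitz residuals, $m\ge2$ | any randomized algorithm | $\Omega(m\kappa^2/\Lambda^2)$ |

For $m\approx\kappa^{4/3}$, a family of projections can be solved with $\widetilde O(\kappa^2)$ evaluations. A pseudomonotone family can require order $\kappa^{10/3}/(\ln\ln\kappa)^2$. In this example, each hard operator has the same zeros and the same directions as the gradient of a convex function.

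The table also limits the advantage predicted in [5, Remark 2]. In worst-case evaluation counts, no cyclic, adaptive or random rule improves on the parallel version of Algorithm 1 by more than a factor $O(\Lambda^2)$. For fixed accuracy, this factor stays bounded as $N$ and $M$ grow. Larger gains remain possible on particular instances, such as the one-dimensional example in [5].

## 5. Conclusions

For every $m\ge2$ and sufficiently large $R/\varepsilon$, the dimension-free randomized complexity of making all residuals of problem (3) at most $\varepsilon$ lies between constant multiples of $mR^2/(\varepsilon^2\Lambda^2)$ and $mR^2/\varepsilon^2$. The upper bound is attained by a deterministic shrinking extragradient method. The lower bound already holds for families consisting only of unconstrained Lipschitz pseudomonotone variational inequalities.

We have not decided whether the factor $\Lambda^2$ can be removed. The upper bound also does not cover the composed steps of [5] when bifunctions and mappings are both present.

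## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Tran, D.Q.; Dung, L.M.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
3. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
4. Hieu, D.V.; Muu, L.D.; Anh, P.K. Parallel hybrid extragradient methods for pseudomonotone equilibrium problems and nonexpansive mappings. *Numer. Algorithms* **2016**, *73*, 197–217.
5. Khonchaliew, M.; Farajzadeh, A.; Petrot, N. Shrinking extragradient method for pseudomonotone equilibrium problems and quasi-nonexpansive mappings. *Symmetry* **2019**, *11*, 480.
6. Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *Conference on Learning Theory*, 2021; arXiv:2105.01778.
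7. Asi, H.; Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Stochastic bias-reduced gradient methods. In *Advances in Neural Information Processing Systems*, 2021; arXiv:2106.09481.
8. Dang, C.D.; Lan, G. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.* **2015**, *60*, 277–310.
9. Pang, C.H.J. First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247, 2015.
10. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
11. Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.
12. Rudomanov, M.; Fomin, I.; Gasnikov, A.V.; Stonyakin, F.S. Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296, 2026.
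13. Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program.* **2005**, *103*, 127–152.
14. Dinitz, Y.; Elkin, M.; Solomon, S. Low-light trees, and tight lower bounds for Euclidean spanners. *Discrete Comput. Geom.* **2010**, *43*, 736–783.
15. Anh, P.N. A hybrid extragradient method extended to fixed point problems and equilibrium problems. *Optimization* **2013**, *62*, 271–283.
16. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
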